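\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Economic Security of Exponential EIP-1559 with Any Number of Targets:\\ A Sharp Constant for Simply-Structured Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential EIP-1559 mechanism is economically secure if every way of using a given amount of gas in a given time window is expensive. For two gas targets and empty initial backlogs, Berger, Felten and Fritsch showed that a simply-structured strategy approximates the cheapest one. Their factor is unbounded over the parameter space, and is about $1.067$ for parameters modeled on Robinhood Chain.

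We prove a stronger guarantee, valid for any number of targets and any initial backlogs. Our factor does not depend on the adjustment rate of the highest target. It never exceeds $1.2984\ldots$, and this absolute constant is best possible. For two targets our factor is strictly smaller than the earlier one for every choice of parameters, and in the example above it is below $1.00007$. For a six-target model of Arbitrum One it is below $1.013$.

The factor equals $1$ when the gas limit is at most the sum of the two lowest targets. Already for two targets, this threshold cannot be raised.
\end{abstract}

\section{Introduction}

EIP-1559 \cite{eip} prices gas by feedback: the basefee rises after a round in which usage exceeds a target, and falls after a round in which usage is below it. Some chains run several such controllers at once. Each has its own target and adjustment rate, and keeps a \emph{backlog} of the gas used in excess of its target. The basefee is exponential in a weighted sum of the backlogs. Robinhood Chain has two targets \cite{BFF}, and Arbitrum One has six \cite{GZZ}. High targets react quickly and protect the nodes, while low targets react slowly and limit state growth.

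Berger, Felten and Fritsch \cite{BFF} proposed choosing the parameters so that an unsafe average usage over a long window costs more than anyone could pay. This requires a lower bound on the fees paid by \emph{every} usage pattern. For one target they found the cheapest pattern. For two targets it need not be monotone, so they compared it with the cheapest \emph{simply-structured} strategy, which runs at the low target, then at the high target, and finally at the gas limit $L$.

Their Theorem~4.1 concerns targets $T_1<T_2$ with adjustment rates $A_1>A_2$, empty initial backlogs, and average usage at least $T_1$. It bounds the loss from restricting to these strategies by the factor
\begin{equation}\label{eq:old}
\frac1c=\frac{\theta+e^{\lambda L-\theta}-1}{\lambda L},
\qquad \lambda=\frac1{A_1T_1}+\frac1{A_2T_2},
\qquad \theta=\frac1{A_1}+\frac1{A_2}.
\end{equation}
For practical parameters this loss comes almost entirely from the fast controller. We ask how large the loss really is, and what happens with more targets.

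\subsection{Our Contributions}

We call the $k$-target version of a simply-structured strategy a \emph{staircase} (Definition~\ref{def:stair}).

\paragraph{A Stronger Approximation Guarantee}
For any number of targets, any adjustment rates and any initial backlogs, the cheapest staircase is within an explicit factor $\rho$ of the minimum revenue (Theorem~\ref{thm:main}). The adjustment rate of the highest target does not appear in $\rho$, and for two targets we always have $\rho<1/c$. The table lists upper bounds on the relative loss.
\begin{center}
\begin{tabular}{lcc}
\hline
 & \cite{BFF} & This paper\\
\hline
Two targets, Example~\ref{ex:two} & $6.72\%$ & $0.007\%$\\
Six targets, Example~\ref{ex:six} & not covered & $1.3\%$\\
Worst case over all parameters & unbounded & $29.84\ldots\%$\\
\hline
\end{tabular}
\end{center}
If $L\le T_1+T_2$, then $\rho=1$, however many targets there are.

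\paragraph{Matching Lower Bounds}
The absolute constant $1.2984\ldots$ is approached with two targets. Moreover, fix $T_1,T_2,L,A_1$ and take the worst case over $A_2$, the horizon and the usage. This worst case equals $\rho$ whenever $T_2$ divides $L$ and $L(1/T_1-1/T_2)\le A_1$. It equals $1$ if and only if $L\le T_1+T_2$ (Theorem~\ref{thm:tight}).

\paragraph{Computing Revenue Bounds}
The number of staircases grows quickly with $k$. For empty initial backlogs we bound the minimum revenue from both sides by enumerating only two integers and solving, for each pair, a convex program in $k+1$ variables (Proposition~\ref{prop:compute}).

\subsection{Structure of the Paper}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} proves the approximation guarantee and Section~\ref{sec:tight} proves the lower bounds. Sections~\ref{sec:compute} and~\ref{sec:param} turn to computation and parameter selection. Appendix~\ref{app} verifies that $\rho<1/c$.

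\subsection{Related Work}
The closest work is \cite{BFF}. We take from it the problem, the class of simple strategies, and the idea of delaying gas and then matching gas units by rank. Its Example~2 already shows that a burst followed by an idle round can beat every monotone strategy, and our lower bounds are built from such bursts. That paper also proves that staircases are optimal for one target, and for two targets with $L\le T_1+T_2$. Both facts are special cases of Theorem~\ref{thm:main}.

Other analyses of EIP-1559 address its incentives \cite{rough}, its dynamics \cite{leo} and its relation to convex optimization \cite{dia}. The backlog update is Lindley's queueing recursion \cite{lindley}. Arguing geometrically with cumulative curves is standard in transmission scheduling \cite{ZM}. The problem also resembles optimal trade execution with transient price impact \cite{AFS}, except that here all gas in a round is charged the opening price of that round. Our proofs are self-contained.

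\section{Preliminaries}\label{sec:prelim}

There are $n$ rounds, numbered $0,\dots,n-1$, and an integer gas limit $L$. Fix an average usage $U\in[0,L]$ such that $X:=nU$ is an integer. A \emph{feasible strategy} is a vector $G=(g_t)\in\{0,\dots,L\}^n$ with sum $X$. We write $[x]_+=\max\{x,0\}$ and
\[
C_t:=\sum_{u<t}g_u\quad(0\le t\le n),\qquad I_t:=[C_t,C_{t+1}).
\]
The intervals $I_t$ partition $[0,X)$, whose points we call \emph{ranks}.

\subsection{The Pricing Rule}

The mechanism has $k\ge1$ integer targets $0<T_1<\dots<T_k<L$ and adjustment rates $A_1,\dots,A_k>0$. Put $T_0:=0$, $T_{k+1}:=L$ and $\alpha_j:=1/(A_jT_j)$. Given initial backlogs $z^1_0,\dots,z^k_0\ge0$, the backlogs, prices and revenue are
\[
z^j_{t+1}=[z^j_t+g_t-T_j]_+,\qquad
p_t=p_{\min}\exp\Big(\sum_{j=1}^k\alpha_jz^j_t\Big),\qquad
\Rev(G)=\sum_t p_tg_t .
\]
We normalize $p_{\min}=1$. Setting $P(x):=p_t$ for $x\in I_t$ gives $\Rev(G)=\int_0^XP$. By induction on $t$,
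\begin{equation}\label{eq:lindley}
z^j_t=C_t-T_jt+\max\Big\{z^j_0,\ \max_{0\le u\le t}(T_ju-C_u)\Big\}.
\end{equation}

In our two running examples a round lasts one second and gas amounts are given in Mgas.

\begin{example}\label{ex:two}
The parameters of \cite{BFF}, modeled on Robinhood Chain, are $L=192$, $(T_1,T_2)=(10,60)$ and $(A_1,A_2)=(86400,12)$.
\end{example}

\begin{example}\label{ex:six}
The parameters of Arbitrum One, as reported in \cite{GZZ}, are $L=128$ and
\[
(T_j)=(10,14,20,29,41,60),\qquad (A_j)=(86400,13485,2105,329,52,9).
\]
\end{example}

\subsection{Staircases}

\begin{definition}\label{def:stair}
A strategy is a \emph{staircase} if it is non-decreasing and, for each $0\le j\le k$, at most one round has usage strictly between $T_j$ and $T_{j+1}$.
\end{definition}

For $k=2$, the staircases that use at least $T_1$ in every round are the simply-structured strategies of \cite{BFF}. Every staircase satisfies
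\begin{equation}\label{eq:step}
g_{t-1}>T_j\quad\Longrightarrow\quad g_t\ge T_{j+1}.
\end{equation}
We write $\OPT$ for the minimum revenue of a feasible strategy, and $\OPT_S$ for the minimum revenue of a feasible staircase.

\section{The Multi Target Mechanism}\label{sec:main}

Our bound depends on three quantities, none of which involves $A_k$:
\[
\eta:=\sum_{j=1}^{k-1}\alpha_j[L-T_j-T_{j+1}]_+,\qquad
s:=L\sum_{j=1}^{k-1}\alpha_j\Big(1-\frac{T_j}{T_k}\Big),\qquad
m:=\Big\lceil\frac L{T_2}\Big\rceil .
\]
For an integer $a\ge1$ define
\[
\varphi_a(u):=\frac1a\sum_{l=1}^a\big(e^{-lu/a}-e^{-u}\big),\qquad
\Phi_a(s):=\max_{0\le u\le s}\varphi_a(u).
\]

\begin{theorem}\label{thm:main}
For every $k\ge1$, all initial backlogs and every feasible strategy $G$, there is a feasible staircase $G_S$ with
\[
\Rev(G_S)\le\rho\,\Rev(G),\qquad \rho:=\min\{e^\eta,\ 1+\Phi_m(s)\}.
\]
If the initial backlogs are empty and $U\ge T_1$, then $G_S$ can be chosen to use at least $T_1$ in every round.
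\end{theorem}

To see the size of $\rho$, let $\varphi_\infty(u):=(1-e^{-u})/u-e^{-u}$. Its derivative is $e^{-u}(1+u+u^2-e^u)/u^2$. Hence its maximum is attained at the positive root $u=1.7932\ldots$ of $e^u=1+u+u^2$, and equals
\[
\kappa=0.2984\ldots
\]

\begin{observation}\label{obs}
We have $\Phi_a(s)\le\min\{\frac s2(1-\frac1a),\,\kappa\}$. If $s\le1$, then $\Phi_a(s)=\varphi_a(s)$. Also, $\varphi_a(u)\to\varphi_\infty(u)$ as $a\to\infty$.
\end{observation}

\begin{proof}
Averaging $e^{-lu/a}-e^{-u}\le u(1-l/a)$ over $l$ gives the first bound. The number $\varphi_a(u)$ is a right Riemann sum of the decreasing function $x\mapsto e^{-xu}-e^{-u}$, whose integral over $[0,1]$ is $\varphi_\infty(u)$. This gives the second bound and the limit. For $u\le1$ the function $xe^{-xu}$ is non-decreasing in $x\in[0,1]$. Hence each summand of $\varphi_a$ has derivative $e^{-u}-\frac lae^{-lu/a}\ge0$.
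\end{proof}

We now prove Theorem~\ref{thm:main}. If $X\le L$, the staircase $(0,\dots,0,X)$ is optimal, since no strategy is ever charged at a $j$-th backlog below $[z_0^j-(n-1)T_j]_+$. So assume $X>L$, and fix a feasible $G$. We construct one staircase $\bar G$ and compare it with $G$ in two ways. Barred symbols refer to $\bar G$.

\subsection{The Transformation}

We first reserve the last $L$ gas units for the last round. We then support the cumulative usage from below by one line of each slope $T_0,\dots,T_{k+1}$, and take the upper envelope of these lines. Formally, let $C'_t:=\min\{C_t,X-L\}$ for $t<n$, let $C'_n:=X$, and define
\[
W_j:=\max_{0\le t\le n}(T_jt-C'_t),\qquad
\bar C_t:=\max_{0\le j\le k+1}(T_jt-W_j),\qquad
\bar g_t:=\bar C_{t+1}-\bar C_t .
\]

\begin{lemma}\label{lem:env}
$\bar G$ is a feasible staircase, $\bar g_{n-1}=L$, and $\bar C_t\le C'_t\le C_t$ for all $t$.
\end{lemma}

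\begin{proof}
The inequalities hold by definition. Since $C_{n-1}\ge X-L$, we have $C'_{n-1}=X-L$, and all increments of $C'$ lie in $[0,L]$. Hence $W_0=0$ and $W_{k+1}=Ln-X$. Together with $\bar C\le C'$, these two lines give $\bar C_0=0$, $\bar C_{n-1}=X-L$ and $\bar C_n=X$.

All $W_j$ are integers. As a function of a real variable $t$, the envelope is convex with slopes in $\{T_0,\dots,T_{k+1}\}$. So the $\bar g_t$ are non-decreasing integers in $[0,L]$. For each $j\le k$, the slope is at most $T_j$ before some time and at least $T_{j+1}$ after it. Only a round containing that time in its interior can have usage in $(T_j,T_{j+1})$.
\end{proof}

Since $\bar C_t\le C_t$, we have
\begin{equation}\label{eq:delay}
C_t<\bar C_r\quad\Longrightarrow\quad t<r .
\end{equation}
The next lemma shows that a positive backlog of $\bar G$ forces a backlog of $G$.

\begin{lemma}\label{lem:backlog}
Let $r,t$ be rounds and let $1\le j\le k$. Suppose that $\bar z^j_r>0$, and that $r=0$ or $C_{t+1}>\bar C_{r-1}$. Then
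\[
z^j_t\ \ge\ \bar z^j_r+(C_t-\bar C_r)+T_j(r-t).
\]
\end{lemma}

\begin{proof}
Put $h(u):=T_ju-\bar C_u$ and $M:=\max\{z^j_0,\max_{u\le r}h(u)\}$. By \eqref{eq:lindley}, $\bar z^j_r=M-h(r)$. So we must show that $z^j_t\ge C_t-T_jt+M$. If $M=z^j_0$, this follows from \eqref{eq:lindley}.

Otherwise $M=\max_{u\le r}h(u)>h(r)$, and in particular $r\ge1$. Since $h$ is concave, $M$ is its maximum over $\{0,\dots,n\}$, and all maximizers are smaller than $r$. Let $u$ attain the maximum defining $W_j$. We have $h\le W_j$ everywhere, while $h(u)\ge T_ju-C'_u=W_j$. Therefore
\[
M=W_j,\qquad \bar C_u=C'_u,\qquad u\le r-1\le n-2 .
\]
Moreover $C'_u<X-L$, because otherwise $C'_{u+1}=C'_u$ and $u$ would not attain $W_j$. Thus $C_u=C'_u=\bar C_u\le\bar C_{r-1}<C_{t+1}$, which gives $u\le t$. As $T_ju-C_u=M$, the claim follows from \eqref{eq:lindley}.
\end{proof}

\begin{corollary}\label{cor}
Suppose that $g_t>0$ and $C_t\in\bar I_r$. Then for each $1\le j\le k$:
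\begin{enumerate}
\item $z^j_t\ge\bar z^j_r$.
\item If $r\le n-2$ and $\bar g_r>T_j$, then $z^j_t\ge\bar z^j_r+(C_t-\bar C_r)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $C_{t+1}>C_t\ge\bar C_r$, and $t\le r$ by \eqref{eq:delay}. Part 1 is trivial if $\bar z^j_r=0$, and follows from Lemma~\ref{lem:backlog} otherwise. In part 2, $\bar z^j_{r+1}=\bar z^j_r+\bar g_r-T_j>0$. Applying the lemma to round $r+1$ gives $z^j_t\ge\bar z^j_r+(C_t-\bar C_r)+T_j(r-t)$.
\end{proof}

\subsection{Comparing Round by Round}

\begin{proposition}\label{prop:round}
For every round $r$ we have $\int_{\bar I_r}P\ge e^{-\eta}\,\bar p_r\bar g_r$. If $\bar g_r=L$, then $\int_{\bar I_r}P\ge\bar p_rL$.
\end{proposition}

\begin{proof}
Assume $\bar g_r>0$. For each $j$ let
\[
\mu_j:=\frac1{\bar g_r}\sum_t|I_t\cap\bar I_r|\,(z^j_t-\bar z^j_r).
\]
Jensen's inequality gives $\int_{\bar I_r}P\ge\bar p_r\bar g_r\exp(\sum_j\alpha_j\mu_j)$. We bound each $\mu_j$ from below.

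Suppose first that no round of $\bar G$ before $r$ uses more than $T_j$. Then $\bar z^j_0\ge\dots\ge\bar z^j_r$. If $I_t$ meets $\bar I_r$, then $C_t\in\bar I_{r'}$ for some $r'\le r$, and Corollary~\ref{cor} gives $z^j_t\ge\bar z^j_{r'}\ge\bar z^j_r$. Hence $\mu_j\ge0$.

Otherwise $\bar g_{r-1}>T_j$. Then $\bar z^j_r>0$, and $\bar g_r\ge T_{j+1}$ by \eqref{eq:step}. Let $I_t$ be the interval containing $\bar C_r$, and put
\[
u:=\bar C_r-C_t,\qquad v:=|I_t\cap\bar I_r|,\qquad\text{so that } u+v\le L .
\]
Any other $I_{t'}$ meeting $\bar I_r$ has $C_{t'}\ge\bar C_r+v$, and has $t'\le r$ by \eqref{eq:delay}. Lemma~\ref{lem:backlog} thus gives $z^j_{t'}-\bar z^j_r\ge v$. If $u=0$, then $z^j_t\ge\bar z^j_r$ by Corollary~\ref{cor}, and again $\mu_j\ge0$. If $u>0$, then $t<r$ by \eqref{eq:delay}, and Lemma~\ref{lem:backlog} gives $z^j_t-\bar z^j_r\ge T_j-u$. Therefore
\[
\bar g_r\mu_j\ \ge\ v(T_j-u)+(\bar g_r-v)v\ \ge\ -v(L-T_j-\bar g_r)\ \ge\ -\bar g_r[L-T_j-\bar g_r]_+ .
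\]
In all cases $\mu_j\ge-[L-T_j-T_{j+1}]_+$, and $\mu_j\ge0$ if $\bar g_r=L$. The bound for $j=k$ is zero since $T_{k+1}=L$. Both claims follow.
\end{proof}

\subsection{Comparing in Blocks of $L$ Gas Units}

Let $q\le n-1$ be the first round with $\bar g_q=L$. Put $Y:=\bar C_q$ and $K:=L\sum_{r\ge q}\bar p_r$. By Proposition~\ref{prop:round}, the rounds at the limit cause no loss:
\begin{equation}\label{eq:tail}
\int_Y^XP\ \ge\ K\ \ge\ L\bar p_q .
\end{equation}
On the remaining ranks we split the price into a non-increasing part $d$, caused by the initial backlogs, and a slowly growing part $f$.

\begin{lemma}\label{lem:f}
Suppose $Y>0$. There are a non-increasing function $d\ge0$ on $[0,Y)$, constant on each $\bar I_r$, and a function $f>0$ on $(-\infty,Y]$, such that:
\begin{enumerate}
\item $\log f$ is convex and piecewise linear with slopes in $[0,s/L]$, and $f(Y)\le\bar p_q$.
\item If $r<q$ and $\bar g_r>0$, then $\bar p_r=d(\bar C_r)+f(\bar C_r)$. Furthermore, $f(\bar C_r)=\min f$ or $\bar g_r\ge T_2$.
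\item If $g_t>0$ and $C_t<Y$, then $p_t\ge d(C_t)+f(C_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_0<q$ be the first round in which $\bar G$ uses gas. For $r_0\le r<q$ define
\[
\sigma_r:=\frac{\log\bar p_{r+1}-\log\bar p_r}{\bar g_r}
=\sum_{j=1}^k\alpha_j\max\Big\{1-\frac{T_j}{\bar g_r},\ -\frac{\bar z^j_r}{\bar g_r}\Big\}.
\]
Each maximum is non-decreasing in $r$. Indeed, its first entry is non-decreasing. If $\bar g_r\ge T_j$, that entry attains the maximum. If $\bar g_r<T_j$, then $\bar z^j_{r+1}\le\bar z^j_r$, so the second entry does not decrease from $r$ to $r+1$ either. Hence $\sigma_r$ is non-decreasing. For $r\le q-2$ we have $\bar g_r\le T_k$ by \eqref{eq:step}, so $\sigma_r\le s/L$.

Let $r^*\in\{r_0,\dots,q\}$ minimize $\bar p_r$. Then $\sigma_r\le0$ for $r<r^*$ and $\sigma_r\ge0$ for $r\ge r^*$. Set $d:=\bar p_r-\bar p_{r^*}$ on $\bar I_r$ for $r_0\le r<r^*$, and $d:=0$ elsewhere. Set $f:=\bar p_{r^*}$ on $(-\infty,\bar C_{r^*}]$. Extend $f$ continuously so that $\log f$ has slope $\min\{\sigma_r,s/L\}$ on $\bar I_r$ for $r^*\le r<q$.

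The cap $s/L$ can matter only for $r=q-1$. This proves part 1 and the identity in part 2. If $f(\bar C_r)>\min f$, then the price of $\bar G$ rose at some point before round $r$. So $\bar g_{r-1}>T_1$, and $\bar g_r\ge T_2$ by \eqref{eq:step}.

For part 3, let $C_t\in\bar I_r$, where $r<q\le n-1$. If $r<r^*$, Corollary~\ref{cor} gives $p_t\ge\bar p_r=d(C_t)+f(C_t)$. If $r\ge r^*$, then $d(C_t)=0$, and the corollary gives
\[
\log p_t\ \ge\ \log\bar p_r+(C_t-\bar C_r)\sum_{j\ge1:\,T_j<\bar g_r}\alpha_j
\ \ge\ \log\bar p_r+(C_t-\bar C_r)\sigma_r\ \ge\ \log f(C_t). \qedhere
\]
\end{proof}

The last ingredient is an inequality for left Riemann sums. We use it once for $G$ and once for $\bar G$.

\begin{lemma}\label{lem:window}
Let an interval $J$ be partitioned into finitely many pieces of the form $[x_1,x_2)$, each of length at most $w$. Let $\langle x\rangle$ be the left endpoint of the piece containing $x$. If $f$ is convex and non-decreasing on $J$, and $[y,y+w)\subseteq J$, then
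\[
\int_y^{y+w}f(\langle x\rangle)\,dx\ \ge\ w\,f(y).
\]
\end{lemma}

\begin{proof}
Let $[y-u,y+v)$ be the piece containing $y$, so that $u+v\le w$. Then
\[
\int_y^{y+w}(\langle x\rangle-y)\,dx\ \ge\ -uv+(w-v)v\ \ge\ 0 .
\]
Now apply Jensen's inequality and the monotonicity of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Proposition~\ref{prop:round} over all rounds gives $\Rev(\bar G)\le e^\eta\Rev(G)$. We next show that $\Rev(\bar G)\le(1+\Phi_m(s))\Rev(G)$. If $Y=0$, this follows from \eqref{eq:tail}. Otherwise take $d,f$ from Lemma~\ref{lem:f} and put $D:=\int_0^Yd$.

Let $N:=\lceil Y/L\rceil$ and $y_i:=Y-iL$. The blocks $B_i:=[y_i,y_{i-1})$, $1\le i\le N$, cover $[0,Y)$, and only $B_N$ can extend below $0$. Define $F:=f(y_i)$ on $B_i$. For an integer $a\ge1$, cut each block into $a$ equal pieces, and let $F_a(x)$ be the value of $f$ at the left endpoint of the piece containing $x$. Note that $F_a\ge F$.

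\emph{Lower bound for $G$.} For $x\in I_t\cap[0,Y)$, Lemma~\ref{lem:f} gives $P(x)\ge d(x)+f(C_t)$. The intervals $I_t\cap[0,Y)$ have length at most $L$, so we can apply Lemma~\ref{lem:window} with $w=L$ to each of $B_1,\dots,B_{N-1}$. On $B_N\cap[0,Y)$ we use $f(C_t)\ge f(y_N)$, which holds because $y_N\le0$. With \eqref{eq:tail} we obtain
\begin{equation}\label{eq:low}
\Rev(G)\ \ge\ D+K+\int_0^YF\ \ge\ L\sum_{i=0}^{N-1}f(y_i).
\end{equation}
Here the term $i=0$ comes from $K\ge L\bar p_q\ge Lf(Y)$.

\emph{Upper bound for $\bar G$.} Let $r<q$ and $\bar g_r>0$. We claim that $\bar g_rf(\bar C_r)\le\int_{\bar I_r}F_m$. This is clear if $f(\bar C_r)=\min f$. Otherwise $\bar g_r\ge T_2\ge L/m$, and the claim is Lemma~\ref{lem:window} with $w=\bar g_r$. Summing over $r$,
\begin{equation}\label{eq:up}
\Rev(\bar G)\ \le\ D+K+\int_0^YF_m .
\end{equation}

\emph{The gap.} Let $u_i:=\log f(y_{i-1})-\log f(y_i)\in[0,s]$. Convexity of $\log f$ gives $f(y_{i-1}-lL/a)\le f(y_{i-1})e^{-lu_i/a}$ for $1\le l\le a$. Hence
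\[
\int_{B_i}(F_a-F)\ \le\ Lf(y_{i-1})\,\varphi_a(u_i).
\]
Summing over $i$ and using \eqref{eq:low}, we get for every $a\ge1$
\begin{equation}\label{eq:gap}
\int_0^Y(F_a-F)\ \le\ \Phi_a(s)\,\Rev(G).
\end{equation}
The desired bound follows from \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:gap} with $a=m$.

\emph{Empty initial backlogs.} Suppose also that $U\ge T_1$. We show that any feasible staircase $\bar G$, including the one used for $X\le L$, can be replaced at no extra cost by one that always uses at least $T_1$. If $U=T_1$, the constant strategy is optimal. Otherwise let $t<n$ be the last index with $\bar C_t\le T_1t$. Use $T_1$ in each round before $t$, use $\bar C_{t+1}-T_1t\in(T_1,\bar g_t]$ in round $t$, and keep the later rounds. The result is a feasible staircase. It pays the minimum price for the first $\bar C_{t+1}$ gas units, and after round $t$ its backlogs are at most those of $\bar G$.
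\end{proof}

\section{Tightness for the Two Target Mechanism}\label{sec:tight}

In this section $k=2$ and the initial backlogs are empty. Fix $T_1,T_2,L$ and $A_1$. Let $\Gamma$ be the supremum of $\OPT_S/\OPT$ over all $A_2\in(0,A_1)$, all $n$ and all $U\ge T_1$. Theorem~\ref{thm:main} gives $\Gamma\le\rho$.

\begin{theorem}\label{thm:tight}
In this setting:
\begin{enumerate}
\item If $T_2$ divides $L$, then $\Gamma\ge1+\varphi_m(s)$. If in addition $s\le1$, then $\Gamma=\rho$.
\item The supremum of $\Gamma$ over all $T_1,T_2,L,A_1$ is $1+\kappa=1.2984\ldots$
\item $\Gamma=1$ if and only if $L\le T_1+T_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a staircase exceeds $T_2$ before its last round. Then it uses gas in its last round at a price of at least $e^{\alpha_2}$, which tends to infinity as $A_2\to0$. The revenue of the other staircases does not depend on $A_2$. In each instance below we take $A_2$ so small that only these other staircases matter.

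Let $a$ be an integer with $2\le a\le L/T_2$, and put $\delta:=\alpha_1(T_2-T_1)$. Take $n=Na+1$ and $X=NaT_2+L$. The only remaining feasible staircase is $(T_2,\dots,T_2,L)$, so
\[
\OPT_S=T_2\sum_{t=0}^{Na-1}e^{t\delta}+Le^{Na\delta}.
\]
Let $G$ repeat the $a$ rounds $(aT_2,0,\dots,0)$ a total of $N$ times and then use $L$. Each repetition returns the high backlog to zero and raises the low backlog by $a(T_2-T_1)$. Therefore
\[
\Rev(G)=aT_2\sum_{i=0}^{N-1}e^{ia\delta}+Le^{Na\delta},\qquad
\OPT_S-\Rev(G)=aT_2\,\varphi_a(a\delta)\sum_{i=1}^Ne^{ia\delta}.
\]
Letting $N\to\infty$ yields
\begin{equation}\label{eq:burst}
\Gamma\ \ge\ 1+\frac{\varphi_a(a\delta)}{e^{-a\delta}+\frac L{aT_2}(1-e^{-a\delta})}.
\end{equation}
If $L=mT_2$, take $a=m$. The denominator is $1$ and $m\delta=s$, so part 1 follows from Theorem~\ref{thm:main} and Observation~\ref{obs}.

For part 2, the upper bound is Observation~\ref{obs}. For the lower bound take $(T_1,T_2,L)=(1,2,2m)$, choose $A_1$ so that $s$ maximizes $\varphi_\infty$, and let $m\to\infty$.

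We turn to part 3. If $L\le T_1+T_2$, then $\eta=0$ and $\Gamma=1$. If $L\ge2T_2$, then \eqref{eq:burst} with $a=2$ gives $\Gamma>1$. In the remaining case $T_1+T_2<L<2T_2$, take $n=3$ and $X=2L$. The strategy $(L,0,L)$ pays $L+Le^{\alpha_1(L-2T_1)}$.

Consider a feasible staircase $(g_0,g_1,L-u)$ with $g_0,g_1\le T_2$, such as $(L-T_2,T_2,L)$. Then $g_0=L+u-g_1>T_1+u$. Since $T_1<g_0<L$, the first $L$ ranks cost more than $L$. Of the last $L$ ranks, $u$ are charged at low backlog $g_0-T_1$, and $L-u$ at low backlog $L+u-2T_1$. The mean of these backlogs is
\[
L-2T_1+\frac{u(g_0+T_1-u)}L\ \ge\ L-2T_1 .
\]
By Jensen's inequality the last $L$ ranks cost at least $Le^{\alpha_1(L-2T_1)}$. Hence $\OPT_S>\OPT$.
\end{proof}

\section{Computing Bounds on the Minimum Revenue}\label{sec:compute}

For two targets, \cite{BFF} finds the best simply-structured strategy by enumerating the number of rounds at the limit and the usage in the round before them. We keep this enumeration and treat all earlier phases by a convex program. Assume $k\ge2$, empty initial backlogs, and $L<X<nL$. Put
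\[
\psi(g):=\sum_{j=1}^k\alpha_j[g-T_j]_+,\qquad \lambda:=\sum_{j=1}^k\alpha_j .
\]
A \emph{relaxed staircase} consists of integers $1\le b<n$ and $0\le w<L$, and real durations $\ell_0,\dots,\ell_k\ge0$, such that
\[
\sum_{j=0}^k\ell_j=n-b-1,\qquad \sum_{j=0}^kT_j\ell_j=X-w-bL .
\]
It runs at the rates $T_0,\dots,T_k$ in turn for these durations, paying a price that is updated continuously: at rate $g$ the logarithm of the price grows at speed $\psi(g)$. It ends with the ordinary rounds $(w,L,\dots,L)$, of which $b$ are at the limit. With $\xi_j:=\sum_{i\le j}\psi(T_i)\ell_i$, its cost is
\[
V=T_1\ell_1+\sum_{j=2}^k\frac{T_j}{\psi(T_j)}\big(e^{\xi_j}-e^{\xi_{j-1}}\big)
+e^{\xi_k}\Big(w+Le^{\psi(w)}\frac{e^{b\psi(L)}-1}{e^{\psi(L)}-1}\Big).
\]
Since $\xi_1=0$ and $\psi(g)/g$ is non-decreasing, each $e^{\xi_j}$ with $j\ge2$ has a non-negative total coefficient. So for fixed $b$ and $w$ the cost is convex in the durations. Let $V^*$ be the minimum cost of a relaxed staircase.

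\begin{proposition}\label{prop:compute}
Under these assumptions, $V^*/(1+s/2)\le\OPT\le e^\lambda V^*$.
\end{proposition}

\begin{proof}
Apply Section~\ref{sec:main} to an optimal $G$. Since $X<nL$, we have $q\ge1$. Put $b:=n-q$ and $w:=\bar g_{q-1}$. As $\bar G$ is non-decreasing and starts from empty backlogs, $\log\bar p_{r+1}=\log\bar p_r+\psi(\bar g_r)$.

Each round $r\le q-2$ has usage in some $[T_j,T_{j+1}]$ with $j<k$. Replace it by a period at rate $T_j$ followed by a period at rate $T_{j+1}$, preserving its length and its gas. By \eqref{eq:step} this yields a relaxed staircase. Because $\psi$ is linear on $[T_j,T_{j+1}]$, the prices at integer times do not change.

If $Y=0$, its cost is $K\le\Rev(G)$. Otherwise take $f$ as constructed in Lemma~\ref{lem:f}, and note that $d=0$. On each non-empty $\bar I_r$ with $r\le q-2$, the logarithm of the continuous price is a convex function of the rank. It agrees at both ends with the linear function $\log f$, so the price is at most $f$. Also $w\bar p_{q-1}\le\int_{\bar I_{q-1}}f$. Hence $V^*\le K+\int_0^Yf$. As $a\to\infty$, $F_a$ converges uniformly to $f$. So \eqref{eq:low}, \eqref{eq:gap} and Observation~\ref{obs} give $V^*\le(1+s/2)\OPT$.

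Conversely, take a relaxed staircase of cost $V^*$, and spread the gas of each of its last $b+1$ rounds evenly over that round. Let $\hat C(t)$ be the cumulative usage at real time $t$, and let $\hat p(t):=\exp\int_0^t\psi(\hat C')$. The numbers $C_t:=\lceil\hat C(t)\rceil$ define a feasible strategy. By \eqref{eq:lindley} its backlogs satisfy $z^j_t\le1+\int_0^t[\hat C'-T_j]_+$, so $p_t\le e^\lambda\hat p(t)$. The function $\hat p$ is non-decreasing, and $C_t\ge\hat C(t)$ with equality at $t=0$ and $t=n$. Summation by parts therefore gives
\[
e^{-\lambda}\OPT\ \le\ \sum_t\hat p(t)(C_{t+1}-C_t)\ \le\ \sum_t\hat p(t)\big(\hat C(t+1)-\hat C(t)\big)\ \le\ V^*. \qedhere
\]
\end{proof}

The factor $e^\lambda$ bounds the price effect of one gas unit. Measured in single units rather than Mgas, $\lambda<3\cdot10^{-9}$ in both running examples.

\section{Setting Pricing Parameters}\label{sec:param}

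Suppose that an average usage of at least $U$ over $n$ rounds should cost at least $B$. Removing gas or lowering an initial backlog raises no price. So it suffices to consider usage exactly $U$ and empty initial backlogs. By Theorem~\ref{thm:main} the parameters are secure if $\OPT_S\ge\rho B$, and they are insecure if $\OPT_S<B$. Proposition~\ref{prop:compute} gives the alternative sufficient condition $V^*\ge(1+s/2)B$.

In Example~\ref{ex:two} we have $s=1/5400$ and $m=4$. Observation~\ref{obs} gives
\[
\rho-1\ \le\ \tfrac38s=\tfrac1{14400}\ <\ 6.95\cdot10^{-5},
\]
whereas $1/c-1\approx6.72\cdot10^{-2}$. The required safety margin thus shrinks by a factor of more than $900$. A bound that ignores $A_2$ cannot do much better, since \eqref{eq:burst} with $a=3$ and $\delta=1/17280$ gives $\Gamma-1>5.78\cdot10^{-5}$.

In Example~\ref{ex:six} we have $s<0.0287$ and $m=10$. Hence $\rho-1\le0.45\,s<0.013$.

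\section{Conclusion}

Staircases approximate the cheapest way of using a given amount of gas for any number of targets and from any initial state. The loss is bounded independently of how aggressively the highest target is enforced, and its worst case over all parameters is the factor $1.2984\ldots$ We have not described the exactly optimal strategies when $L>T_1+T_2$. We also leave open the exact worst-case ratio for fixed parameters outside the cases settled above, for instance when $L>T_1+T_2$ and $T_2$ does not divide $L$.

\appendix
\section{Comparison with the Earlier Factor}\label{app}

\begin{proposition}
For $k=2$ and all parameters, $\rho<1/c$, where $c$ is given by \eqref{eq:old}.
\end{proposition}

\begin{proof}
Put $\gamma:=s/L=\alpha_1(1-T_1/T_2)$, so that $0<\gamma<\lambda$. Put $\omega:=\lambda L-\theta=\gamma T_2+\lambda(L-T_2)$. Then
\[
\frac1c-1=\frac{e^\omega-1-\omega}{\lambda L}=\frac{\omega^2}{2\lambda L}\,E(\omega),\qquad
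E(\omega):=\sum_{i\ge0}\frac{2\omega^i}{(i+2)!}>1 .
\]
If $L\ge2T_2$, then $\omega/L\ge(\gamma+\lambda)/2\ge\sqrt{\gamma\lambda}$. Hence $1/c-1>s/2\ge\Phi_m(s)$.

If $L<2T_2$, put $x:=\gamma(L-T_2)>0$. Since $(L-T_2)/T_2<1$, we have $x\ge\alpha_1(L-T_2-T_1)$, and so $x\ge\eta$. The AM--GM inequality gives $\omega^2\ge4\lambda T_2x>2\lambda Lx$. Also $\omega>\gamma L>2x$. Using $2^{i+1}\ge i+2$, we conclude that
\[
\frac1c-1\ >\ xE(2x)=\sum_{i\ge0}\frac{2^{i+1}x^{i+1}}{(i+2)!}\ \ge\ e^x-1\ \ge\ e^\eta-1. \qedhere
\]
\end{proof}

\end{document}
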